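\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\wh}{\widehat}
\newcommand{\tb}{\tilde b}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal M}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\nC}{n_{\mathrm{Cox}}}
\newcommand{\nW}{n_{\mathrm{Weib}}}
\newcommand{\nI}{n_{\mathrm{inc}}}

\begin{document}

\title{Limits to the gain from prevalent cases and their survival data in case-control studies with strong exposure effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Case-control studies can include prevalent cases if the logistic model is corrected for survival bias. Mandal, Qin and Pfeiffer based this correction on a Cox model fitted to follow-up data and, in simulations with modest censoring, lost no efficiency relative to a parametric fit. We show how large the gain from prevalent cases can be, and that leaving the baseline hazard unspecified can cost an unbounded factor in sample size. If a fraction $q$ of cases survives to sampling, $n$ prevalent cases are worth at most $\{1+o(1)\}n/q$ incident cases. We then consider a scalar exposure with a Lipschitz density and Gaussian-type tails, a baseline hazard bounded away from zero and infinity, a large log-hazard ratio $b$, and a log-odds ratio $b+O(1)$. Under stationary incidence, the group size needed for a confidence interval of fixed length that is valid throughout the Cox model has exact order $\sqrt{b/\log b}$. The lower bound holds even with complete follow-up and a known hazard ratio, and the upper bound uses no follow-up. For a normal exposure, exponential survival and both effects equal to $b$, the order is $1$ if a Weibull baseline is assumed, and $b^3\exp(b^2/8)$ without prevalent cases. In this example a prevalent case replaces $q^{-1+o(1)}$ incident cases. The semi-parametric variance bound under complete follow-up stays bounded in $b$, so efficiency calculations do not reveal the cost of the unspecified baseline.
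\end{abstract}

\section{Introduction}

Case-control studies of rare diseases are often limited by the number of newly diagnosed, or incident, cases that can be recruited. Prevalent cases, who were diagnosed earlier and are still alive, are a second source of information. Their exposures are distorted by selective survival, and the analysis has to remove this distortion.

Maziarz et al \cite{maziarz} did so by adding a term for survival to the exponential tilting model of Qin \cite{qin}, using a parametric survival distribution. Mandal et al \cite{mandal} replaced this distribution by a Cox model \cite{cox} with an unspecified baseline hazard, estimated from follow-up of the cases. They stated an asymptotic normality theorem for the resulting two-step estimator. In simulations with modest censoring it was as efficient as a parametric joint likelihood.

These findings raise two questions. The first is how much a prevalent case can be worth. Maziarz et al found numerically that 200 prevalent cases can replace 400 incident cases when the log-odds ratio equals the log-hazard ratio \cite[Section 4.4 of the preprint]{maziarz}. The main simulation of Mandal et al also sets the two equal. The second question is whether follow-up allows some method to match a parametric analysis in general, at least up to a constant factor in sample size.

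In this paper we answer both. A prevalent case is worth at most about $1/q$ incident cases, where $q$ is the probability of surviving to sampling. To see what can be attained, we write the simulation design of Mandal et al in terms of its scalar risk score and multiply both effects by $b$. As $b\to\infty$, the group sizes needed for a valid confidence interval of fixed length have the following exact orders.
\begin{center}
\begin{tabular}{ll}
\hline
Cases and model & Group size\\
\hline
Incident cases only & $b^3\exp(b^2/8)$\\
Prevalent cases added, unspecified baseline hazard & $\sqrt{b/\log b}$\\
Prevalent cases added, Weibull baseline hazard & $1$\\
\hline
\end{tabular}
\end{center}
The middle line is our main result. It holds for any amount of follow-up, and for the wider class of exposure densities and baseline hazards given in Section \ref{sec:main}. Thus the gain from prevalent cases can be exponentially large, but no method matches the parametric analysis.

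The exponential order in the first line is familiar from work on estimating the ratio of two well separated densities. Rhodes et al \cite{rhodes} and Srivastava et al \cite{srivastava} insert intermediate distributions to bridge the gap. For normalizing constants, Chehab et al \cite{chehab} proved that bridging reduces an exponential error to a polynomial one. In that work the analyst chooses the bridge. Here survival supplies it, and it depends on an unknown function. To our knowledge, the cost of not knowing this function has not been determined before. Hartman \cite{hartman} compares incident and prevalent patients when survival itself is the target.

Section \ref{sec:model} introduces the model and gives the bound $1/q$. Section \ref{sec:twostep} constructs a confidence interval and shows that its sample size has the optimal order. Section \ref{sec:example} treats the simulation design, and Section \ref{sec:disc} discusses the results. Proofs are in the Supplementary Material.

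\section{Models and sample sizes}\label{sec:model}

We first recall the model of \cite{mandal,maziarz}, for a scalar exposure $X$, and then define the sample sizes that we compare.

\subsection{Background: Exponential tilting with incident and prevalent cases}

A study has independent samples of $n_0$ controls, $n_1$ incident cases and $n_2$ prevalent cases. The exposure has distribution $F_0$ in controls and $F_1$ in incident cases, where
\[
F_1(dx)\propto e^{\beta x}F_0(dx)
\]
and $\beta$ is the log-odds ratio. The time $T$ from diagnosis to death has distribution $G(dt|x)$, with survival function
\[
S(t|x)=\exp\{-\Lambda_0(t)e^{\gamma x}\},\qquad \Lambda_0(t)=\int_0^t\lambda_0(s)\,ds .
\]
Incidence is stationary, so the backward time $A$ from diagnosis to sampling is uniform on a known interval $[0,\xi]$ and independent of $(X,T)$. A case is prevalent if $T>A$. Among prevalent cases, $(X,A,T)$ therefore has distribution
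\begin{equation}\label{eq:prev}
Z^{-1}e^{\beta x}F_0(dx)\,G(dt|x)\,I(0<a<t\wedge\xi)\,da,
\end{equation}
where $Z=\int e^{\beta x}\mu(x)F_0(dx)$ and $\mu(x)=\int_0^\xi S(a|x)\,da$. The probability of surviving to sampling is $q=\xi^{-1}\int\mu\,dF_1$.

We observe $X$ for all subjects and $A$ for prevalent cases. Follow-up of the cases is censored independently of $(A,T)$ given $X$. We regard the censoring distribution as part of the design. It may give anything from no follow-up to complete follow-up.

The model $\M$ allows all real $\beta$ and $\gamma$, all locally integrable $\lambda_0\ge0$, and all distributions $F_0$ with $\int e^{\beta x}dF_0<\infty$. Its Weibull submodel has $\Lambda_0(t)=(t/\kappa_2)^{\kappa_1}$ with unknown $\kappa_1,\kappa_2>0$. It leaves $F_0$, $\beta$ and $\gamma$ unrestricted.

\subsection{Sample sizes for valid confidence sets}

Fix $\eps\in(0,1]$. A possibly randomized confidence set for $\beta$ is {\it valid} if its coverage is at least $0.95$ under every member of $\M$. The sizes $(n_0,n_1,n_2)$ {\it suffice} at $P\in\M$ if some valid set has diameter at most $\eps$ with probability at least $0.9$ under $P$. As in Low \cite{low}, coverage is required over the whole model and length is judged at one distribution.

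Let $\nC(P)$ be the least $n$ for which $(n,n,n)$ suffices, and $\nI(P)$ the least $n$ for which $(n,n,0)$ suffices. Define $\nW(P)$ like $\nC(P)$, but with coverage required only over the Weibull submodel.

\subsection{A bound on the value of a prevalent case}

{\it Theorem 1:} Let $P\in\M$ have probability $q$ of surviving to sampling. Let $n_2\ge1$, $t>0$ and $m\ge(1+t)n_2/q$. For every valid confidence set with sizes $(n_0,n_1,n_2)$ there is a valid set with sizes $(n_0,n_1+m,0)$ that uses only exposures, such that the distributions of the two sets under $P$ differ by at most $(1+t)/(t^2n_2)$ in total variation.

\medskip
{\it Remark:} The constant $1/q$ cannot be lowered, whatever $\beta$ and $q\in(0,1)$ are. Let $X$ be binary with $F_1(\{1\})=\pi$, choose a constant $\lambda_0$ with $\mu(0)=q\xi$, and follow incident cases to time $\xi$. Let $\wh\mu(x)$ be the mean of $T\wedge\xi$ among incident cases with $X=x$, and let $v_x$ be the squared coefficient of variation of $T\wedge\xi$ given $X=x$. The log-odds of exposure in prevalent cases, minus $\log\{\wh\mu(1)/\wh\mu(0)\}$, estimates $\mathrm{logit}\,\pi$ with asymptotic variance
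\[
\frac1{n_2\pi'(1-\pi')}+\frac{v_1}{n_1\pi}+\frac{v_0}{n_1(1-\pi)},
\]
where $\pi'$ is the exposed fraction of prevalent cases. As $\pi\to0$ and $\gamma\to-\infty$ with $n_1/n_2$ fixed, $v_1\to0$ and $\pi'\sim\pi/q$. The variance is then $\{1+o(1)\}q/(n_2\pi)$. This estimate is asymptotically independent of the log-odds in incident cases. Their optimally weighted average has variance $\{1+o(1)\}/\{\pi(n_1+n_2/q)\}$, as if there were $n_1+n_2/q$ incident cases.

\section{Two-step interval estimation}\label{sec:twostep}

We now construct a confidence set from $n$ controls and the exposures and backward times of $2n$ prevalent cases. The first step compares controls with cases sampled so soon after diagnosis that few should have died. The second step checks that few did. Fix a small $\eta>0$ and let $J_1=[1,1+\eta)$ and $J_2=[2,2+\eta)$.

\subsection{{\it Step 1.} Estimate $\beta$ from recently diagnosed cases}

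Among the first $n$ prevalent cases, take the first with $X\in[1,3]$ and put $\tb=-(\log A)/X$. For the other $n$ prevalent cases compute the rescaled backward time $V=A\exp(\tb X)$.

For $J\in\{J_1,J_2\}$, let $\wh\pi_0(J)$ be the fraction of controls with $X\in J$. Let $\wh\pi_2(J)$ be the fraction of these $n$ cases with $X\in J$ and $\eta<V\le2\eta$. Put
\begin{equation}\label{eq:est}
\wh\beta=\tb+\log\frac{\wh\pi_2(J_2)\,\wh\pi_0(J_1)}{\wh\pi_2(J_1)\,\wh\pi_0(J_2)}.
\end{equation}

\subsection{{\it Step 2.} Check for unobserved early deaths}

Define
\begin{equation}\label{eq:ku}
k=\lceil30\eta\tb/\log\tb\rceil,\qquad u=\tb^{-1/4}.
\end{equation}
For the Weibull submodel use $k=6$ and $u=\eta^5$ instead. Let $\wh\pi_u(J)$ be the fraction of the $n$ cases with $X\in J$ and $V\le u$.

Divide $J$ into $k$ cells of equal length. Let $\wh\tau_0(J)$ be the fraction of all pairs of controls whose exposures lie in the same cell of $J$. Let $\wh\tau_2(J)$ be the fraction of all pairs of the $n$ cases that lie in the same cell of $J$ and both have $\eta<V\le2\eta$. On each of $J_1$ and $J_2$, and for $j=0,2$, check that
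\begin{equation}\label{eq:checks}
\wh\pi_j\ge2\eta^3,\qquad
\frac{\wh\pi_u}{u}\le\Big(1+\frac{\sqrt\eta}2\Big)\frac{\wh\pi_2}{\eta},\qquad
k\wh\tau_j\le\Big(1+\frac{\sqrt\eta}2\Big)\wh\pi_j^2 .
\end{equation}
The second inequality says that the density of $V$ is nearly flat between $u$ and $\eta$. The third is the collision test of Goldreich and Ron \cite{goldreich}. It says that exposures are spread evenly over the cells.

Report $\wh\beta\pm\eps/2$ if $\tb$ is defined, $\tb\ge b_1$, $n\ge C_1(\sqrt k+1/u)$ and all checks hold. Otherwise report the real line. The constants $b_1$ and $C_1$ depend only on $\eta$, $\eps$ and $\xi$, and are chosen in the proof.

\subsection{Optimal sample size for strong exposure effects}\label{sec:main}

For a fixed $B\ge1$, consider distributions $P\in\M$ with the following properties.
\begin{itemize}
\item[(C1)] $F_0$ has a density $f_0$ with Lipschitz constant $B$, and $B^{-1}e^{-Bx^2}\le f_0(x)\le Be^{-x^2/B}$.
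\item[(C2)] $B^{-1}\le\lambda_0(t)\le B$ for all $t$.
\item[(C3)] $\gamma=b$ and $|\beta-b|\le B$.
\end{itemize}
These conditions describe where length is judged. Coverage is still required over all of $\M$.

\medskip
{\it Theorem 2:} There are positive constants $c,C,b_0$, depending only on $B,\xi,\eps$, such that the following hold for all $b\ge b_0$, all $P$ satisfying (C1)--(C3), and any censoring distribution.
\begin{itemize}
\item[(a)] $\nC(P)\ge c\sqrt{b/\log b}$. This remains true if $\gamma$ is known.
\item[(b)] $\nC(P)\le C\sqrt{b/\log b}$. The two-step interval attains this bound, with $\eta$ depending only on $B,\xi,\eps$. It uses neither incident cases nor follow-up.
\item[(c)] If $\lambda_0$ is constant, then $\nW(P)\le C$.
\end{itemize}

The order has the following explanation. Deaths that occur earlier than the typical survival time by a sufficiently large power of $b$ leave almost no trace among prevalent cases. If their frequency depends on $x$, they change $\beta$. Under proportional hazards, however, a spike in $\lambda_0$ that is early for exposure $x$ occurs at a typical survival time for an exposure larger by about $(\log b)/b$. The spike stays hidden only if the exposure distribution has gaps of that length. Randomly placed gaps cannot be detected until two sampled exposures fall that close together, which takes about $\sqrt{b/\log b}$ subjects.

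\section{Example: Normal exposure and exponential survival}\label{sec:example}

The main simulation of Mandal et al \cite{mandal} has two normal covariates, log-odds ratios and log-hazard ratios both equal to $(1,-1)$, $\lambda_0=1$ and $\xi=30$. Incidence and survival depend only on $X=X_1-X_2$, which is standard normal in controls. Let $P_b$ have $F_0=N(0,1)$, $\beta=\gamma=b$, $\lambda_0=1$ and $\xi=30$, so that their design corresponds to $b=1$. Theorem 2 applies with $B=3$ and gives the last two lines of the table in the Introduction.

\medskip
{\it Theorem 3:} There are positive constants $c,C,b_0$, depending only on $\eps$, such that the following hold for $b\ge b_0$.
\begin{itemize}
\item[(a)] $cb^3e^{b^2/8}\le\nI(P_b)\le Cb^3e^{b^2/8}$.
\item[(b)] Let $n=\lceil C\sqrt{b/\log b}\rceil$. Then $(n,0,n)$ suffices at $P_b$. If $(n,m,0)$ suffices, then
\[
m\ge\exp\{(b-\sqrt{2\log b})^2/2\}=q^{-1+o(1)}\qquad(b\to\infty).
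\]
\item[(c)] With $n$ subjects in each group and complete follow-up, the semi-parametric bound for the asymptotic variance of $\sqrt n(\wh\beta-\beta)$, over regular estimators $\wh\beta$ in $\M$ at $P_b$, is at most $C$.
\end{itemize}

By part (b), this design attains the exponent of $q$ in Theorem 1, even though the survival distribution has to be learned. By part (c), the lower bound in Theorem 2(a) cannot be obtained from Fisher information.

\section{Discussion}\label{sec:disc}

We bounded the gain from prevalent cases and found the optimal order of the sample size for a strong exposure effect shared by incidence and mortality. In this setting, follow-up changes the required sample size by at most a constant factor. A parametric baseline can reduce it by an unbounded factor.

These results do not contradict the theorem of Mandal et al \cite{mandal}, which concerns a fixed distribution, or their simulations at $b=1$. They show that no refinement of the estimator can extend the agreement with a parametric analysis to all effect sizes while remaining valid over the model. Robins and Ritov \cite{robins} described a similar gap between information bounds and finite-sample inference for missing data with high-dimensional covariates.

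Mandal et al connected the bias they saw under heavy censoring with the difficulty of estimating a decreasing density at zero \cite{woodroofe}. Our lower bound also rests on deaths just after diagnosis, but it applies without any censoring. Its alternatives have atoms in $F_0$ and spikes in $\lambda_0$. Smoothness assumptions that exclude these could lower the sample size.

The constants in Theorem 2 are large. The interval in Section \ref{sec:twostep} serves to prove that the order is attainable, and is not meant for routine use. For modest effects the following variant of Theorem 1 is more relevant. Suppose that exposures lie in a known set on which all hazard ratios are at most $K$. Jensen's inequality gives $q\ge(\sup\mu/\xi)^K$. Accepting cases with probability $\mu(x)/\sup\mu$ in the proof of Theorem 1 then replaces $1/q$ by $q^{-(1-1/K)}$. For $K=1.5$ and $q=0.5$, a prevalent case is worth at most about $1.26$ incident cases.

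In summary, prevalent cases can be far more informative than incident cases when survival is strongly selective. In the designs studied here, the Cox model retains this gain up to a factor of order $\sqrt{b/\log b}$, and follow-up cannot remove that factor.

\clearpage
\noindent{\Large\bf Supplementary material}

\medskip
Below, $c$ and $C$ are positive constants that may change from line to line and depend only on $B,\xi,\eps$. In the proofs of Theorems 2 and 3, $b$ is sufficiently large. We write $\|\cdot\|$ for the variation norm, which is twice the total variation distance.

\section{Proof of Theorem 1}

Give each of the $n_1+m$ incident cases an artificial survival time, drawn from the distribution $G(\cdot|X)$ of $P$. Give each of the last $m$ an independent uniform backward time, and keep the first $n_2$ of them with $T>A$. Add artificial censoring and apply the given procedure. If fewer than $n_2$ have $T>A$, report the real line.

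Given that enough cases are kept, the artificial study has exactly the distribution specified by the true $(F_0,\beta)$ and the survival parameters of $P$. This is a member of $\M$, so the new set is valid. Under $P$, the number with $T>A$ is binomial$(m,q)$. By Chebyshev's inequality it is below $n_2$ with probability at most $mq/(mq-n_2)^2\le(1+t)/(t^2n_2)$. \hfill$\square$

\section{The lower bound: Proof of Theorem 2(a)}

Put $\delta=2\eps$. If given sizes suffice at $P$, the confidence set excludes $\beta+\delta$ with probability at least $0.85$ under $P$. Under any mixture $\bar P$ of members of $\M$ with log-odds ratio $\beta+\delta$, it does so with probability at most $0.05$. Hence the distributions of the whole data set satisfy
\begin{equation}\label{eq:tv}
\|P-\bar P\|\ge1.6 .
\end{equation}
We construct a mixture with $\gamma=b$ that violates (\ref{eq:tv}). The use of a birthday bound follows work on uniformity testing, such as \cite{paninski}. Censoring can only reduce the distance, so we assume complete follow-up.

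By (C2), $\mu(x)\le Be^{-bx}$ for all $x$, and $\mu(x)\ge ce^{-bx}$ for $x\ge0$. With $f_2$ the exposure density in prevalent cases, it follows that
\begin{equation}\label{eq:basic}
c\le Z\le C,\qquad f_2(x)\le Ce^{B|x|}f_0(x)\le C,\qquad f_2\ge c\ \text{ on }[1,3].
\end{equation}

\subsection{Construction of the alternatives}

Let $R=\sqrt{2B\log b}$. By (C1),
\begin{equation}\label{eq:tail}
\int_{|x|>R}e^{B|x|}f_0(x)\,dx\le C/b .
\end{equation}
Divide $[-R,R]$ into consecutive cells $I_i$ of common length $w$, with $6\log b\le bw\le12\log b$. Put $p_i=F_0(I_i)$ and $c_i=p_i\sup_{I_i}e^{B|x|}$. Then $\max c_i\le Cw$ and $\sum c_i\le C$.

Let $U_i$, $i\in\mathbb Z$, be independent uniform variables. Set $s_i=1$ if $U_i>\max(U_{i-1},U_{i+1})$, and $s_i=0$ otherwise. This is a lattice version of Mat\'ern's thinning \cite{matern}. We have $Es_i=1/3$, and adjacent cells are never both selected. Independently, draw $x_i$ from $F_0$ conditioned on $I_i$. Selected points are then at least $w$ apart, and $e^{bw}\ge b^6$. Write $\omega$ for all of these variables.

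Let $\mathsf D_x$ be the unit mass at $x$, and define
\[
Q_0=\sum_i3s_ip_i\mathsf D_{x_i},\qquad
\nu_0(dx)=Q_0(dx)+e^{-\delta(x+R)}f_0(x)I(x>R+1)\,dx .
\]
Put $H_i=\delta(x_i+R)\in[0,2\delta R]$ and $t_i=b^{-3}e^{-bx_i}$. Let $\Psi$ be the uniform distribution function on $[1/2,1]$. The alternative $P_\omega\in\M$ has control distribution proportional to $\nu_0$, log-odds ratio $\beta+\delta$, log-hazard ratio $b$, and cumulative baseline hazard
\[
\Lambda_\omega(t)=\Lambda_0(t)+\sum_is_iH_ie^{-bx_i}\Psi(t/t_i).
\]
Write $G_\omega$ and $S_\omega$ for its survival distribution and survival function. Its incident exposure distribution is proportional to
\[
\nu_1(dx)=e^{(\beta+\delta)x+\delta R}\nu_0(dx)
=\sum_i3s_ip_ie^{\beta x_i+H_i}\mathsf D_{x_i}(dx)+e^{\beta x}f_0(x)I(x>R+1)\,dx .
\]

\subsection{Incident cases}

The measures $\nu_1$ and $e^{\beta x}F_0(dx)$ agree on $x>R+1$, where they have mass at least $B^{-1}e^{-B(R+3)^2}e^{\beta(R+2)}$. Elsewhere each has mass at most $3e^{2\delta R}e^{\beta(R+1)}$. The ratio of the second bound to the first is at most $b^Ce^{-\beta}\le C/b$.

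The two baseline hazards agree up to time $b^{-3}e^{-bR}/2$. A case with $x>R+1$ survives that long with probability at most $\exp\{-b^{-3}e^b/(2B)\}$. So for every $\omega$, the distributions of one incident case under $P$ and $P_\omega$ differ by at most $C/b$ in norm. At a cost of $Cn/b$ we may ignore the incident cases.

\subsection{Prevalent cases}

Define
\begin{align*}
\nu_2&=Z^{-1}\nu_1(dx)\,G_\omega(dt|x)\,I(0<a<t\wedge\xi)\,da,\\
Q_2&=Z^{-1}e^{\beta x}Q_0(dx)\,G(dt|x)\,I(0<a<t\wedge\xi)\,da .
\end{align*}
Under $P_\omega$ a prevalent case has distribution proportional to $\nu_2$. We claim that for every $\omega$,
\begin{equation}\label{eq:close}
\|\nu_0-Q_0\|+\|\nu_2-Q_2\|\le C/b .
\end{equation}
The parts with $x>R+1$ obey this bound, by (\ref{eq:tail}) and $S_\omega\le S$.

Fix a selected point $x_i$ and put $t_i'=b^3e^{-bx_i}/2$. The spikes of selected points to its left start at or after $t_i'$. Its own spike, and those of selected points to its right, end by $t_i$. On $(t_i,t_i')$ the hazard at $x_i$ is therefore unchanged, and the cumulative hazard is larger by $H_i+r_i$, where
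\[
0\le r_i\le2\delta R\sum_{j\ge1}b^{-6j}\le C/b .
\]
Thus $e^{H_i}G_\omega(dt|x_i)=e^{-r_i}G(dt|x_i)$ on this interval.

Next consider the integral of $t$ outside this interval, under either $e^{H_i}G_\omega(\cdot|x_i)$ or $G(\cdot|x_i)$. Over $t\le t_i$ it is at most $e^{2\delta R}t_i\le Ce^{-bx_i}/b$. For $t\ge t_i$ we have $e^{H_i}S_\omega(t|x_i)\le S(t|x_i)\le\exp(-te^{bx_i}/B)$. So over $t\ge t_i'$ it is at most $e^{-bx_i}(b^3/2+B)e^{-b^3/(2B)}$. Since $\mu(x_i)\le Be^{-bx_i}$, these bounds give
\[
\int(t\wedge\xi)\,\big|e^{H_i}G_\omega-G\big|(dt|x_i)\le Ce^{-bx_i}/b .
\]
Multiplying by $3p_ie^{\beta x_i}/Z$ and summing gives at most $Cb^{-1}\sum c_i$. This proves (\ref{eq:close}).

\subsection{Averaging over the alternatives}

Assume $n^2w\le1$. In this subsection $P$ and $P_\omega$ denote the distributions of the $n$ controls and $n$ prevalent cases. Let $\Pi_\omega=Q_0^{\otimes n}\otimes Q_2^{\otimes n}$. Its total mass is $W=M_0^nM_2^n$, where $M_j$ is the mass of $Q_j$.

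Let $\mathcal D$ be the event that all $2n$ exposures lie in $[-R,R]$, in cells whose indices differ pairwise by at least 3. By (\ref{eq:basic}) and (\ref{eq:tail}), $P(\mathcal D^c)\le Cn^2w$.

The restrictions of $Q_0$ and $Q_2$ to $x\in I_i$ depend only on $(U_{i-1},U_i,U_{i+1},x_i)$. Their means are the restrictions of $F_0$ and of (\ref{eq:prev}). By independence, $E\Pi_\omega=P$ on $\mathcal D$. Hence
\begin{equation}\label{eq:mix}
EW\ge1-Cn^2w,\qquad \|E\Pi_\omega-P\|\le2P(\mathcal D^c)+E|W-1| .
\end{equation}

Each of $M_0$, $M_2$ and $M_0+M_2$ is a sum over cells of terms in $[0,Cc_i]$. These terms are independent within each residue class of $i$ modulo 3. Also $\sum c_i^2\le Cw$ and $1-C/b\le EM_j\le1$. Thus $\Var(M_j)\le Cw$. H\"older's inequality over the three classes and Hoeffding's lemma give
\[
EW^2\le E\exp\{2n(M_0+M_2-2)\}\le\exp(Cn^2w).
\]
Together with (\ref{eq:mix}), this yields $E(W-1)^2\le Cn^2w$.

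If $M_0,M_2\ge1/2$, then (\ref{eq:close}) gives $\|P_\omega-\Pi_\omega/W\|\le Cn/b$, and so $\|P_\omega-\Pi_\omega\|\le Cn/b+|W-1|$. The complementary event has probability at most $Cw$, and on it $\|P_\omega-\Pi_\omega\|\le2+|W-1|$. Combining these bounds with (\ref{eq:mix}) gives
\[
\|EP_\omega-P\|\le Cn\sqrt w .
\]
By (\ref{eq:tv}), sizes $(n,n,n)$ can suffice only if $n\ge c/\sqrt w\ge c\sqrt{b/\log b}$. \hfill$\square$

\section{The upper bounds: Proof of Theorem 2(b) and (c)}

We condition on $\tb$, which is independent of the remaining data. Let $\pi_0,\pi_2,\pi_u,\tau_0,\tau_2$ be the expectations of the statistics in Section \ref{sec:twostep}. Put
\[
\alpha=\eta^{1/6},\qquad M=\eta^{-3},\qquad w=\eta/k .
\]
The population version of (\ref{eq:checks}), with some slack, is
\begin{equation}\label{eq:pop}
\pi_j\ge\eta^3,\qquad \pi_u/u\le(1+\alpha^3)\pi_2/\eta,\qquad k\tau_j\le(1+\alpha^3)\pi_j^2\qquad(j=0,2).
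\end{equation}

\subsection{The checks exclude early deaths}

{\it Lemma:} Let $\alpha\le1/40$, $k\ge6$, $\tb>0$ and $Me^{-\tb}\le\xi$. Suppose that a member of $\M$ satisfies (\ref{eq:pop}) on $J=J_l$, where $l\in\{1,2\}$. Assume that either
\begin{itemize}
\item[(i)] $e^{\tb w}\ge M/\eta$ and $ue^{6\tb w}\le\eta$, or
\item[(ii)] the baseline hazard is Weibull and $u=\eta^5$.
\end{itemize}
Put $\Delta=(\beta-\tb)l-\log Z-\log\{\pi_2/(\eta\pi_0)\}$ and $r=4\alpha+\eta|\beta-\tb|$. Then $|\Delta|\le2r$.

\medskip
{\it Proof:} Let $s_x(v)=S(ve^{-\tb x}|x)$ and $\rho(dx)=Z^{-1}e^{(\beta-\tb)x}F_0(dx)$. By (\ref{eq:prev}), $(X,V)$ has distribution $\rho(dx)s_x(v)\,dv$ on $J\times[0,M]$. Define measures on $J$ by
\[
\nu(dx)=\eta^{-1}P(X\in dx,\ \eta<V\le2\eta),\qquad \sigma(dx)=s_x(u)\rho(dx).
\]
Since $s_x$ is non-increasing, $\nu(dx)\le s_x(\eta)\rho(dx)\le\sigma(dx)$. For the same reason, and by (\ref{eq:pop}),
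\begin{equation}\label{eq:sandwich}
\sigma(J)\le\pi_u/u\le(1+\alpha^3)\nu(J),\qquad
\int_Js_x(M)\rho(dx)\le1/M\le\alpha^3\nu(J).
\end{equation}

Call $x\in J$ {\it regular} if $s_x(\eta)\ge e^{-\alpha}s_x(u)$ and $s_x(M)\le e^{-2}s_x(u)$. By (\ref{eq:sandwich}) and Markov's inequality, the other points have $\sigma$-measure at most $(2\alpha^2+e^2\alpha^3)\nu(J)\le3\alpha^2\nu(J)$. A regular point satisfies
\begin{align}
\Lambda_0(\eta e^{-\tb x})-\Lambda_0(ue^{-\tb x})&\le\alpha e^{-\gamma x},\label{eq:flat}\\
\Lambda_0(Me^{-\tb x})-\Lambda_0(\eta e^{-\tb x})&\ge e^{-\gamma x}.\label{eq:drop}
\end{align}

Call a cell $I$ {\it good} if it contains a regular point and
\[
\Big|\frac{kF_0(I)}{F_0(J)}-1\Big|\le\alpha,\qquad
\Big|\frac{k\nu(I)}{\nu(J)}-1\Big|\le\alpha,\qquad
\frac{k(\sigma-\nu)(I)}{\nu(J)}\le\alpha .
\]
By (\ref{eq:pop}) and Chebyshev's inequality, each of the first two inequalities fails for a fraction at most $\alpha$ of the cells. By (\ref{eq:sandwich}), the third fails for a fraction at most $\alpha^2$. A cell satisfying the second has $\sigma(I)\ge\nu(J)/(2k)$, so at most $6\alpha^2k$ such cells have no regular point. In all, at most $3\alpha k<k/12\le\lfloor k/6\rfloor$ cells are not good. Hence there are six consecutive good cells, $I_1,\dots,I_6$ from left to right.

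Let $H(x)=e^{\gamma x}\Lambda_0(ue^{-\tb x})\ge0$, so that
\[
\sigma(dx)=\exp\{(\beta-\tb)x-\log Z-H(x)\}F_0(dx).
\]
For a good cell, $\log\{\sigma(I)/F_0(I)\}$ is within $4\alpha$ of $\log\{\pi_2/(\eta\pi_0)\}$. A function takes a value at most its average and a value at least its average. So each good cell contains points $y^+$ and $y^-$ with
\begin{equation}\label{eq:points}
H(y^+)\ge\Delta-r,\qquad H(y^-)\le\Delta+r .
\end{equation}
In particular $\Delta\ge-r$. It remains to bound $\Delta$ from above.

Assume (i). Take regular points $x\in I_1$ and $x'\in I_3$, so that $w\le x'-x\le3w$. By (i), the time interval in (\ref{eq:drop}) for $x'$ lies inside the time interval in (\ref{eq:flat}) for $x$. Therefore $e^{-\gamma x'}\le\alpha e^{-\gamma x}$, which implies
\[
\gamma>0,\qquad e^{-3\gamma w}\le\alpha .
\]
Now take $y^+\in I_1$, $y^-\in I_5$ and a regular point $x''\in I_6$. By (i), the interval $[ue^{-\tb y^-},ue^{-\tb y^+}]$ lies inside the time interval in (\ref{eq:flat}) for $x''$. As $y^--y^+\ge3w$,
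\[
H(y^+)\le e^{-\gamma(y^--y^+)}H(y^-)+\alpha e^{-\gamma(x''-y^+)}\le\alpha H(y^-)+\alpha .
\]
By (\ref{eq:points}), $\Delta-r\le\alpha(\Delta+r)+\alpha$. Since $\alpha\le\min(r/4,1/40)$, this gives $\Delta\le2r$.

Assume (ii). Then $-\log s_x(v)=h(x)v^{\kappa_1}$ with $\log h$ affine, and $M/\eta=\eta/u$. The left side of (\ref{eq:drop}) is $(\eta/u)^{\kappa_1}$ times the left side of (\ref{eq:flat}), so $(\eta/u)^{\kappa_1}\ge1/\alpha$. At a regular point, (\ref{eq:flat}) then gives $H(x)\le\alpha/(1/\alpha-1)\le\alpha$. There are regular points in $I_1$ and $I_3$, and $\log H$ is affine, so $H\le\alpha$ on $I_2$. By (\ref{eq:points}), $\Delta\le r+\alpha\le2r$. \hfill$\square$

\medskip
Suppose that the Lemma applies on both $J_1$ and $J_2$. Let $\beta^*$ be (\ref{eq:est}) with each statistic replaced by its expectation. Subtracting the two values of $\Delta$ gives $|\beta-\beta^*|\le16\alpha+4\eta|\beta-\tb|$. By (\ref{eq:pop}), $|\beta^*-\tb|\le6\log(1/\eta)$. Hence, for small enough $\eta$,
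\begin{equation}\label{eq:bias}
|\beta-\beta^*|\le32\alpha+48\eta\log(1/\eta)\le\eps/4 .
\end{equation}

\subsection{Coverage}

With the choice (\ref{eq:ku}), $\tb^{1/60}\le e^{\tb w}\le\tb^{1/30}$ for large $\tb$. We can therefore choose $b_1$ so that $\tb\ge b_1$ implies $k\ge6$, $Me^{-\tb}\le\xi$ and (i). For the Weibull version, (ii) holds by definition.

Each $\wh\tau_j$ is a U-statistic. If $p_I$ are the corresponding cell probabilities, then $\tau_j=\sum p_I^2$ and $\sum p_I^3\le\tau_j^{3/2}$. Under every distribution,
\[
\Var(\wh\pi_j)\le\frac1n,\qquad \Var(\wh\pi_u)\le\frac{\pi_u}n,\qquad
\Var(k\wh\tau_j)\le\frac{4\sqrt k}{n}(k\tau_j)^{3/2}+\frac{4k}{n^2}\,k\tau_j .
\]
Given $\zeta>0$, Chebyshev's inequality provides a constant $C_1$ with the following property. If $n\ge C_1(\sqrt k+1/u)$, then with probability at least $0.99$, on both intervals and for $j=0,2$,
\begin{equation}\label{eq:acc}
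|\wh\pi_j-\pi_j|\le\zeta,\qquad
|\wh\pi_u-\pi_u|\le\zeta(u+\pi_u),\qquad
k|\wh\tau_j-\tau_j|\le\zeta(1+k\tau_j).
\end{equation}
Choose $\zeta$, depending only on $\eta$ and $\eps$, so small that two implications hold on the event (\ref{eq:acc}). First, (\ref{eq:checks}) implies both (\ref{eq:pop}) and $|\wh\beta-\beta^*|\le\eps/4$. Second, (\ref{eq:checks}) follows from
\begin{equation}\label{eq:strong}
\pi_j\ge3\eta^3,\qquad \pi_u/u\le(1+\sqrt\eta/4)\pi_2/\eta,\qquad k\tau_j\le(1+\sqrt\eta/4)\pi_j^2 .
\end{equation}
By the first implication and (\ref{eq:bias}), a bounded interval reported on the event (\ref{eq:acc}) contains $\beta$. So for every $n$ the coverage is at least $0.99$ over $\M$, or over the Weibull submodel for the Weibull version.

\subsection{Length}

Let $P$ satisfy (C1)--(C3). By (\ref{eq:basic}), $\tb$ is defined with probability at least $0.99$ if $n\ge C$. Given $X=x\in[1,3]$, the variable $Ae^{bx}$ has density at most $Ce^{-v/B}$ at $v$. Since $\tb-b=-\log(Ae^{bX})/X$, we have $|\tb-b|\le D$ with probability at least $0.98$, where $D$ depends only on $B$ and $\xi$.

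On this event, $s_x(v)\ge1-C\eta$ for $x\in[1,3]$ and $v\le2\eta$. On $[1,3]$, the densities of $F_0$ and $\rho$ are bounded below and Lipschitz, with constants that do not depend on $b$ or $\eta$. Each therefore varies by a factor of at most $1+C\eta$ over $J$. It follows that
\[
\pi_0\ge c\eta,\qquad \pi_2\ge c\eta^2,\qquad \pi_u/u\le(1+C\eta)\pi_2/\eta,\qquad k\tau_j\le(1+C\eta)\pi_j^2 .
\]
Fix $\eta$ so small that these bounds imply (\ref{eq:strong}), and that $\alpha\le1/40$ and (\ref{eq:bias}) hold. This also fixes $\zeta$, $C_1$ and $b_1$.

For large $b$, the event $|\tb-b|\le D$ implies $\tb\ge b_1$. It also implies that $\sqrt k+1/u$ is at most $C\sqrt{b/\log b}$ under (\ref{eq:ku}), and this sum is constant in the Weibull version. With the sample sizes in parts (b) and (c), an interval of length $\eps$ is thus reported with probability at least $0.97$. The use of $2n$ prevalent cases only changes $C$. \hfill$\square$

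\section{Proof of Theorem 3}

Let $\phi$ be the standard normal density. Under $P_b$, incident cases have exposure density $\phi(x-b)$.

\subsection{Studies without prevalent cases}

Let $\delta=2\eps$ and $0<z<b$. Keep the survival distribution, change the log-odds ratio to $b+\delta$, and take a control density proportional to $\phi(x)e^{-\delta(x-z)_+}$. The incident density is then proportional to $\phi(x-b)e^{-\delta(z-x)_+}$.

If a density is multiplied by a function $v$ and normalized, its squared Hellinger affinity with the original is $1-\Var(\sqrt v)/Ev$. For the controls, $Ev\ge1/2$ and
\[
\Var(\sqrt v)\le\frac{\delta^2}4\int_z^\infty(x-z)^2\phi(x)\,dx\le\frac{\delta^2\phi(z)}{2z^3}.
\]
The same bounds hold for the cases, with $b-z$ in place of $z$. The squared total variation distance is at most one minus the squared affinity. By (\ref{eq:tv}), sizes $(n_0,n_1,0)$ can therefore suffice only if
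\begin{equation}\label{eq:inc}
\delta^2\Big\{\frac{n_0\phi(z)}{z^3}+\frac{n_1\phi(b-z)}{(b-z)^3}\Big\}\ge0.64 .
\end{equation}
Taking $z=b/2$ gives the lower bound in (a).

For (b), sufficiency of $(n,0,n)$ follows from Theorem 2(b). With $z=\sqrt{2\log b}$ and $n_0=n$, the first term in (\ref{eq:inc}) tends to zero, which gives the bound on $m$. Also $q=Ze^{-b^2/2}/\xi$ with $c\le Z\le1$, so this bound is $q^{-1+o(1)}$.

For the upper bound in (a), let $I_\pm=b/2\pm[1/b,2/b]$. For any member of $\M$, put
\[
a_\pm=F_0(I_\pm),\qquad a_\pm'=\int_{I_\pm}e^{-b(x-b/2)}F_1(dx),\qquad L=\log\frac{a_+'a_-}{a_-'a_+}.
\]
If the four numbers are positive, the mean value theorem gives $L=(\beta-b)(x_+-x_-)$ for some $x_\pm\in I_\pm$. Thus $|L|\ge2|\beta-b|/b$. Under $P_b$, $L=0$ and all four numbers are at least $a_*=ce^{-b^2/8}/b$.

Each number is the mean of a variable with values in $[0,e^2]$. Its sample version therefore has variance at most $e^2/n$ times that number. With probability at least $0.99$, all four errors are within 20 standard deviations. Suppose that this occurs and that $n\ge Cb^2/a_*$. Then the logarithm of each number is estimated to within $\eps/(8b)$, provided that the number is at least $a_*$ or its estimate is at least $a_*/2$.

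Report $b\pm\eps/2$ if all four estimates are at least $a_*/2$ and $|\wh L|\le\eps/(2b)$. Otherwise report the real line. On the event above, a bounded report implies $|L|\le\eps/b$ and so covers $\beta$, and under $P_b$ the report is bounded. This proves (a).

\subsection{The variance bound}

Consider submodels in which $\beta$, $\gamma$, $\log f_0$ and $\log\lambda_0$ have derivatives $\dot\beta$, $\dot\gamma$, $\psi$ and $h$, with $\psi$ and $h$ bounded. Their scores are dense in the tangent space. The variance bound is the supremum of $\dot\beta^2/\mathcal I$, where $\mathcal I$ is the Fisher information from one subject in each group \cite[Section 25.3]{vdv}.

Let $\chi(x,t)=\dot\gamma x+h(t)$, and let $d(x)$ be the derivative of $\log\mu(x)$ along the submodel. Subscripts $0,1,2$ denote the three groups. The score for $T$ given the data at entry is the integral of $\chi$ against the counting process martingale, so its variance is $E\chi(X,T)^2$. It is orthogonal to the score for the data at entry. Hence
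\begin{equation}\label{eq:info}
\mathcal I\ge\Var_0(\psi)+\Var_2(\psi+\dot\beta X+d)+E_1\chi^2+E_2\chi^2 .
\end{equation}
Both $f_0$ and $f_2$ are bounded below on $[1,3]$. Thus $\dot\beta^2\le C\mathcal I$ follows from (\ref{eq:info}) once we show that
\begin{equation}\label{eq:hardy}
\int_1^3d(x)^2dx\le C(E_1\chi^2+E_2\chi^2).
\end{equation}

Differentiating $\mu$ gives
\[
d(x)=-\mu(x)^{-1}\int_0^\xi\chi(x,t)e^{bx}\int_t^\xi S(a|x)\,da\,dt .
\]
For exponential survival the inner integral is at most $S(t|x)\mu(x)$. By Jensen's inequality, $d(x)^2\le\int_0^\xi\chi(x,t)^2G(dt|x)$.

Substitute $t=e^{-by}$ and put $g(s)=be^{bs}\exp(-e^{bs})$, so that $G(dt|x)$ becomes $g(x-y)\,dy$. The density of $(x,y)$ is $\phi(x-b)g(x-y)$ in incident cases. In prevalent cases, for $t\le\xi$, it is $Z^{-1}\phi(x)e^{b(x-y)}g(x-y)$. So the region $y\le x$ contributes at most $CE_2\chi^2$ to the left side of (\ref{eq:hardy}).

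For $y>x$, let $z=\min(y,b)$ and
\[
m(y)=b\int_{z-1/b}^z\chi(x',e^{-by})^2dx' .
\]
Since $\chi$ is affine in its first argument, $\chi(x,e^{-by})^2\le C\{1+b(z-x)\}^2m(y)$. We now use $g(x-y)\le be^{-b(y-x)}$ and $(1+s)^2e^{-s}\le Ce^{-3s/4}$ for $s\ge0$. Integrating over $x\in[1,\min(3,y)]$ shows that the region $y>x$ contributes at most
\[
C\int_1^bm(y)e^{-3b(y-3)_+/4}\,dy+C\int_b^\infty m(y)e^{-b(y-b)}\,dy .
\]
For $b\ge6$ and $1\le y\le b$, we have $e^{-3b(y-3)_+/4}\le C\phi(y)$. The prevalent density is at least $cb\phi(y)$ for $x'\in[y-1/b,y]$, so the first term is at most $CE_2\chi^2$. For $y>b$, the incident density is at least $cbe^{-b(y-b)}$ for $x'\in[b-1/b,b]$, so the second term is at most $CE_1\chi^2$. This proves (\ref{eq:hardy}) and part (c). \hfill$\square$

\end{document}
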